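# A tight lower bound on multiplications in continuous ARX implementations of encrypted nonlinear controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear controller with a stable observer form can be run over encrypted data as an auto-regressive model with exogenous inputs (ARX model), by re-running the observer over the last $N$ samples at every step. We show that, in the worst case, this repeated work cannot be avoided. We consider ARX functions of any order that are continuous, use real arithmetic, are evaluated afresh from past inputs and outputs, and must be accurate under a bounded exogenous signal. For a two-state quadratic controller with observer rate $\lambda$, accuracy $\epsilon$ requires $\lceil\log\epsilon/\log\lambda\rceil$ multiplications per step, and the observer-form implementation uses one more. For a two-state controller that is cubic on its operating range, the optimal count is $\Theta(\epsilon^{-2})$, although its recursive form needs four multiplications. Both lower bounds persist almost surely under independent, identically distributed signals of full support. A logarithmic lower bound also holds on an open set of single-input single-output controllers.

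## 1. Introduction

Homomorphic encryption lets a remote server evaluate a control law without seeing the signals (Kogiso and Fujita, 2015). Unless bootstrapping is used, a ciphertext supports only a limited number of successive multiplications, which is an obstacle for dynamic controllers. One remedy is to re-encrypt the controller output and compute each new output from a window of past inputs and outputs. For linear controllers, a window of fixed length gives an exact implementation (Teranishi et al., 2024; Lee et al., 2025).

Hong et al. (2025) extended this approach to nonlinear controllers that have a stable observer form. Their ARX controller runs the observer from the zero state through the last $N$ samples, and its error vanishes as $N$ grows. Each output therefore costs up to $N$ observer updates. Jung et al. (2026) point to this growing cost as a drawback, and develop a recursive scheme with bootstrapping instead. It is natural to ask whether a better ARX function could avoid the cost.

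Lower bounds for related problems concern the metric entropy of classes of fading-memory systems (Pan et al., 2024), or the state dimension and context length of predictors (Song, 2026). They do not bound the operations needed by an ARX model of a given controller, and we know of no earlier result that does. There are two difficulties. First, linear combinations of an arbitrarily long window need no multiplication between ciphertexts. Second, the model reads its own past outputs, so it may store intermediate results in their low-order digits.

This paper proves such a bound for continuous ARX functions in real arithmetic, under worst-case exogenous signals. We construct controllers that meet the hypotheses of Hong et al. (2025) and have an adjustable forgetting rate $\rho$. If the state update forms $r$ products of measurements, any ARX controller with $K$ multiplications has error at least $\rho(K/r)$. For exponential rates, the observer-form controller is then optimal up to one multiplication, at every accuracy $\lambda^n$. For a cubic example with a polynomial rate, it is optimal up to a constant factor.

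Several ingredients are classical. Counting the linear operands of multiplications is standard in algebraic complexity (Bürgisser et al., 1997). Extreme points of a cube cut by a subspace are used in the theory of widths (Pinkus, 1985), and the Borsuk–Ulam theorem in its nonlinear version (DeVore et al., 1989). Inputs that hide a state difference are familiar from observability theory (Gauthier and Kupka, 2001). Our contribution is to build two runs that the multiplications cannot distinguish, and whose states stay far enough apart that anything stored in the output can be cancelled at every step.

Section 2 states the problem and Section 3 proves the main result. Section 4 treats single-input single-output controllers. Section 5 gives numerical values, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the infinity norm, $f^k$ is the $k$-fold composition of $f$, and $\operatorname{sgn}0=1$. The vector of ones is $\mathbf 1$. Bars denote nominal trajectories.

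## 2. Problem Formulation

Consider a plant with input $u$, output $y$ and a bounded exogenous signal $w$, controlled by
$$x_c(t+1)=f_c(x_c(t),y(t)),\qquad u(t)=h_c(x_c(t)).$$
Hong et al. (2025) make three assumptions.

- **(H1)** The nominal closed-loop trajectories are bounded by $M$.
- **(H2)** Perturbations of size at most $s$ in the update of $x_c$ change these trajectories by at most $\gamma(s)$, for a class-$\mathcal K$ function $\gamma$.
- **(H3)** There is a continuous *observer form* $f_o$ with $f_o(x_c,y,h_c(x_c))=f_c(x_c,y)$. Two of its solutions with initial distance $s$, driven by the same $(y,u)$ bounded by $M+\epsilon$, are within $\beta(s,t)$ at time $t$, for a class-$\mathcal{KL}$ function $\beta$.

Let $W(t)$ be the vector of the samples $y(\tau),u(\tau)$ for $t-N\le\tau<t$. An *ARX controller* (ARXC) of order $N$ applies
$$u(t)=G(W(t)),\qquad t\ge N,$$
after an arbitrary causal start-up rule for $t<N$. The *observer-form ARXC* of Hong et al. starts with the nominal outputs and uses $G(W)=h_c(f_o^N(0,W))$.

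We count only multiplications of two signal-dependent real scalars. Additions and multiplications by constants are free. We say that $G$ has *width* $m$ if
$$G(W)=g(LW)+\ell W \tag{1}$$
for a matrix $L$ with $m$ rows, a row vector $\ell$, and a continuous $g:\mathbb R^m\to\mathbb R$.

A circuit with $K$ multiplications has width $2K$. Indeed, each of its $2K$ operands, and also its output, is an affine function of $W$ plus a combination of earlier products. Take the linear parts of the operands as the rows of $L$, and that of the output as $\ell$. The same holds if the multiplications are replaced by arbitrary continuous functions of two arguments.

The plants below have a scalar state $z$. The *error* of an ARXC is
$$E=\sup_w\,\sup_{t\ge0}|z(t)-\bar z(t)|,$$
where $w$ ranges over signals with $\|w(t)\|\le1$.

**Problem 1.** Given $\epsilon\in(0,1)$, find the least number $K^*(\epsilon)$ of multiplications in an ARXC with $E\le\epsilon$, with no restriction on its order, depth or coefficients. □

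*Remark 1.* The plant of Hong et al. has no exogenous signal, but their function $G$ depends on the plant only through $M$ and $\gamma$. Our lower bounds are witnessed by finite segments of $w$. Such a segment can be placed in the initial state of a shift register, which gives a linear plant of their form with the same $M$ and $\gamma$. So the bounds apply in their setting to every design that, like theirs, serves all plants with given $M$ and $\gamma$. □

## 3. Main Result

Let $\varphi:\mathbb R\to\mathbb R$ be continuous, odd, strictly increasing, and concave on $[0,\infty)$, with $\varphi(x)<x$ for $x>0$. Put $\kappa=1-\varphi(1)$. Define $\rho(k)=\varphi^k(1)$ for $k=0,1,\dots$, and extend $\rho$ to $[0,\infty)$ by linear interpolation.

Fix $r\in\mathbb N$, and write $w=(a,b,c)$ with $a\in[-1,1]$ and $b,c\in[-1,1]^r$. We call $(b,c)$ the *data* and put $q=b^\top c/r$. The plant is
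$$z(t+1)=2z(t)+u(t),\qquad y(t)=(z(t),w(t)), \tag{2}$$
and the controller is
$$\begin{aligned}\xi(t+1)&=\varphi(\xi(t))+\kappa q(t),\\ \zeta(t+1)&=-2\zeta(t)-4z(t)+a(t)\xi(t),\qquad u(t)=\zeta(t),\end{aligned}\tag{3}$$
with zero initial states. Both the plant and the controller are unstable. The state $\xi$ stays in $[-1,1]$ and depends on $w$ alone, and the nominal loop satisfies
$$\bar z(t+2)=a(t)\xi(t). \tag{4}$$
Thus the controller stabilizes the plant and makes it track $a$, scaled by a running correlation of $b$ and $c$.

**Lemma 1.**

(i) For all $x,x'$, we have $|\varphi(x)-\varphi(x')|\le2\varphi(|x-x'|/2)$.

(ii) The function $\rho$ is convex and decreases strictly to zero. If $x\ge\rho(\tau)$ and $q\in[0,1]$, then $\varphi(x)+\kappa q\ge\rho(\tau+1-q)$. □

*Proof:* If $x$ and $x'$ have opposite signs, (i) is concavity. Otherwise it follows from the subadditivity of $\varphi$ on $[0,\infty)$, applied twice.

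The function $\chi(x)=x-\varphi(x)$ is odd, convex on $[0,\infty)$, and positive on $(0,\infty)$. Hence it is strictly increasing and unbounded. The sequence $\rho(k)$ decreases to the only fixed point of $\varphi$, which is zero. Its decrements $\chi(\rho(k))$ are decreasing and at most $\kappa$, so $\rho$ is convex and $\kappa$-Lipschitz. Concavity gives $\varphi(\rho(\tau))\ge\rho(\tau+1)$. Therefore
$$\varphi(x)+\kappa q\ge\rho(\tau+1)+\kappa q\ge\rho(\tau+1-q).\qquad\blacksquare$$

The loop satisfies (H1)–(H3). By (4), (H1) holds with $M=3$. By Lemma 1(i) and induction, perturbations of size $s$ change $\xi$ by at most $2\chi^{-1}(s/2)$. They change $z$ by at most $s$ more, and $u(t)=z(t+1)-2z(t)$, so (H2) holds with $\gamma(s)=3s+6\chi^{-1}(s/2)$. For (H3), take
$$f_o(x_c,y,u)=\big(\varphi(\xi)+\kappa q,\ -2u-4z+a\xi\big).$$
Its solutions are within $2(M+\epsilon)\varphi^{t-1}(s/2)$ of each other for $t\ge1$.

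The observer-form ARXC of order $N\ge2$ gives $z(t+2)=a(t)\hat\xi(t)$, where $\hat\xi(t)$ results from $N-1$ updates started at zero. By Lemma 1(i), its error and its number of multiplications satisfy
$$E\le2\varphi^{N-1}(1/2),\qquad K\le r(N-1)+k_\varphi(N-2)+1, \tag{5}$$
provided that $\varphi$ can be evaluated on $[-1,1]$ with $k_\varphi$ multiplications.

To explain the lower bound, suppose for a moment that $G$ reads only $w$. Two data sequences whose difference lies in the kernel of $L$ are then indistinguishable to $g$. We would look for such a pair with $q$ near $1$ in one sequence and near $-1$ in the other, so that the two values of $\xi$ are far apart. In general $G$ also reads $u$ and $z$, which may record the difference. We will use $a$ to erase that record. This is possible only while the two values of $\xi$ differ by more than $2\epsilon$, so they must stay apart throughout the window.

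**Definition 1.** The function $G$ is *$\sigma$-blind* if there are two data sequences $(b_j,c_j)$ and $(b'_j,c'_j)$ in $[-1,1]^{2r}$, indexed by $j=1,\dots,N$ from the oldest sample, with the following properties.

- (a) We have $q_j\ge0\ge q'_j$ for all $j$, and $\sum_{j<N}(2-q_j+q'_j)\le2\sigma$.
- (b) The difference $G(W)-G(W')$ is the same for all windows $W,W'$ that carry these respective data and agree in their other entries. □

**Lemma 2.** Every $G$ of order $N$ is $(N-1)$-blind. Every $G$ of width $m$ is $m/(2r)$-blind, whatever its order. □

*Proof:* For the first claim, take all data to be zero.

For the second, let $D=\{(p,s):|p|+|s|\le2\}$. For $v\in D$, let $d(v)\in\{0,1,2\}$ be the dimension of the smallest face of $D$ containing $v$. We first find scalars $b,c,b',c'\in[-1,1]$ with
$$(b-b',c-c')=v,\qquad bc\ge0\ge b'c',\qquad 2-bc+b'c'\le d(v). \tag{6}$$

Let $v=(p,s)$ lie on the boundary of $D$, and put $e=\operatorname{sgn}p$ and $\mu=1-|p|=|s|-1$.

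- If $\operatorname{sgn}s=e$, take $(b,c)=(e,e)$ and $(b',c')=(e\mu,-e\mu)$.
- If $\operatorname{sgn}s=-e$, take $(b,c)=(-e\mu,-e\mu)$ and $(b',c')=(-e,e)$.

In both cases the first two conditions hold and $2-bc+b'c'=1-\mu^2$. This is zero at a vertex and at most one on an edge. An interior point is a boundary point scaled by a factor in $[0,1)$. Scale the four numbers by that factor. The last condition then follows from the second.

The data part of a window consists of $Nr$ scalar pairs. Let $L_0$ be the corresponding columns of $L$ in (1), and let $(v_i)$ be an extreme point of the nonempty compact polytope $D^{Nr}\cap\ker L_0$. Then
$$\sum_i d(v_i)\le m.$$
Otherwise the directions along the smallest faces containing the $v_i$ would span a space of dimension greater than $m$. This space would contain a nonzero vector of $\ker L_0$, along which $(v_i)$ could be moved both ways within the polytope.

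Apply (6) to each $v_i$. Summing and dividing by $r$ gives (a) with $2\sigma=m/r$. For windows as in (b), we have $LW=LW'$. Hence $G(W)-G(W')=\ell(W-W')$, which depends only on $(v_i)$. ■

**Lemma 3.** If $G$ is continuous and $\sigma$-blind, then $E\ge\rho(\sigma)$. If, in addition, the $w(t)$ are independent and identically distributed with support $[-1,1]^{1+2r}$, then
$$\limsup_{t\to\infty}|z(t)-\bar z(t)|\ge\rho(\sigma)\quad\text{almost surely}.\qquad\square$$

*Proof:* After start-up, put $S(t)=(W(t),z(t),\xi(t))$ and $\eta(t)=z(t+2)-a(t)\xi(t)$. By (4), $\eta(t)$ is the deviation of $z(t+2)$ from its nominal value. Both $S(t+1)$ and $\eta(t)$ are continuous functions of $S(t)$ and $w(t)$.

Fix $0<\epsilon<\rho(\sigma)$. We claim that there is a $T$ such that, from every state $S$ with $|\xi|\le1$, some block of $T$ values of $w$ produces $|\eta|>\epsilon$ within the block.

Choose $\theta>0$ with $\rho(\sigma+\theta)>\epsilon$. The iterates of $x\mapsto\varphi(x)+\kappa$ from $-1$ increase to the unique fixed point $1$. Let $T_0$ be a number of steps after which they exceed $\rho(\theta)$, and put $T=T_0+N+2$. Suppose that the claim fails for some state, and shift time so that this state is $S(0)$. We build two runs from it, marking the second by primes.

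For $t<T_0+2$, use $(b,c)=(\mathbf 1,\mathbf 1)$ and $(b',c')=(-\mathbf 1,\mathbf 1)$. For $T_0+2\le t<T$, use the sequences of Definition 1. Both $\xi(T_0)$ and $-\xi'(T_0)$ are at least $\rho(\theta)$. For $T_0\le t<T$, Lemma 1(ii) gives
$$\xi(t)\ge\rho\Big(\theta+\sum_{\tau<t}(1-q(\tau))\Big),\qquad -\xi'(t)\ge\rho\Big(\theta+\sum_{\tau<t}(1+q'(\tau))\Big).$$
By (a), and because $\rho$ is convex and decreasing,
$$\xi(t)-\xi'(t)\ge2\rho(\theta+\sigma)>2\epsilon,\qquad T_0\le t<T. \tag{7}$$

Both runs receive the same signal $a$, which is zero for $t<T_0$. Let $T_0\le t<T$, and suppose that $a$ has been chosen before time $t$. Consider the continuous function of $\alpha=a(t)\in[-1,1]$ given by
$$\Psi_t(\alpha)=z(t+2)-z'(t+2)=\alpha\big(\xi(t)-\xi'(t)\big)+\eta(t)-\eta'(t).$$
Since $|\eta(t)|,|\eta'(t)|\le\epsilon$ for every $\alpha$, (7) yields
$$\Psi_t(-1)<0<\Psi_t(1). \tag{8}$$
For $t=T_0,\dots,T-2$ in turn, choose $a(t)$ to be a zero of $\Psi_t$. Then $z(t)=z'(t)$ for $T_0+2\le t\le T$. By (2), $u(t)=u'(t)$ for $T_0+2\le t<T$.

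Consequently, for every choice of $a(T-1)$, the windows $W(T)$ and $W'(T)$ carry the data of Definition 1 and agree elsewhere. By (b), the function
$$\Psi_{T-1}=G(W(T))-G(W'(T))$$
is constant. This contradicts (8) and proves the claim. Hence $E\ge\rho(\sigma)$.

Now let $w$ be random. If $|\eta(t)|\le\epsilon$ from some time on, then $S(t)$ eventually stays in the compact set
$$C=\{S:\|S\|\le3(1+\epsilon),\ |\xi|\le1\}.$$
The pairs consisting of a state and a block that produce $|\eta|>\epsilon$ form an open set. By the claim and full support, the probability of such a block is positive from each $S\in C$. It is lower semicontinuous in $S$ by Fatou's lemma, so it is at least some $p_0>0$ on $C$.

The probability that $k$ consecutive blocks start in $C$ and keep $|\eta|\le\epsilon$ is therefore at most $(1-p_0)^k$. Let $k\to\infty$, and take a countable union over starting times and rational $\epsilon<\rho(\sigma)$. ■

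The main result now follows.

**Theorem 1.** For the loop (2)–(3), every ARXC of order $N$ and width $m$ satisfies
$$E\ge\rho\Big(\min\Big\{N-1,\ \frac m{2r}\Big\}\Big).$$
In particular, an ARXC of any order with $K$ multiplications has $E\ge\rho(K/r)$. For independent, identically distributed $w(t)$ of full support, the same bounds hold almost surely for $\limsup_t|z(t)-\bar z(t)|$. □

*Proof:* Combine Lemmas 2 and 3, and recall that $K$ multiplications give width $2K$. ■

**Corollary 1.**

(i) If $\varphi(x)=\lambda x$ with $0<\lambda<1$, then
$$\Big\lceil r\,\frac{\log\epsilon}{\log\lambda}\Big\rceil\le K^*(\epsilon)\le r\Big\lceil\frac{\log\epsilon}{\log\lambda}\Big\rceil+1.$$
The two sides differ by one if $r=1$ or if $\epsilon$ is an integer power of $\lambda$. Moreover, the least error of a continuous ARXC of order $N\ge2$ is exactly $\lambda^{N-1}$.

(ii) If $\varphi(x)=x-x^3/4$ on $[-1,1]$, continued with slope $1/4$ outside, then
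$$\tfrac97\,r\,(\epsilon^{-2}-1)\le K^*(\epsilon)\le8(r+2)\,\epsilon^{-2}.$$

The observer-form ARXC achieves all the upper bounds. □

*Proof:* In case (i), convexity gives $\rho(\tau)\ge\lambda^\tau$, with equality at integers. Also, (5) reads $E\le\lambda^{N-1}$ and $K\le r(N-1)+1$. The claims follow from Theorem 1, since a continuous $G$ always has finite width.

In case (ii), for $0<x\le1$,
$$\frac12\le\frac1{\varphi(x)^2}-\frac1{x^2}=\frac{(1-x^2/4)^{-2}-1}{x^2}\le\frac79.$$
Both inequalities follow from the convexity of $s\mapsto(1-s/4)^{-2}$ on $[0,1]$. The right one gives $\rho(\tau)\ge(1+7\tau/9)^{-1/2}$ at integers, and hence for all $\tau\ge0$ by convexity of this bound. Theorem 1 then gives the lower estimate.

The left one gives $\varphi^k(1/2)\le(4+k/2)^{-1/2}$. Now use (5) with $k_\varphi=2$ and $N-1=\lceil8(\epsilon^{-2}-1)\rceil$. ■

The lower bound also survives, up to a factor of about two, if the history of $b$ and the rest of the window are each preprocessed at no cost.

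**Proposition 1.** Split $W$ into its $b$-entries $W_b$ and the remainder $W^\circ$. If $G(W)=g(\Phi(W_b),W^\circ)$ with $g$ and $\Phi:\mathbb R^{Nr}\to\mathbb R^m$ continuous, then $E\ge\rho(m/r)$. In particular, a circuit with $K$ multiplications, whose inputs are arbitrary continuous functions of $W_b$ alone or of $W^\circ$ alone, has $E\ge\rho((2K+1)/r)$. □

*Proof:* There is a $B\in[-1,1]^{Nr}$ with $\Phi(B)=\Phi(-B)$ and at most $m$ entries different from $\pm1$. If $m\ge Nr$, take $B=0$. Otherwise, the $m$-skeleton of the cube is $(m-1)$-connected and symmetric about the origin. So there is an odd continuous map from the sphere $S^m$ into it (Matoušek, 2003, Section 5.3). The Borsuk–Ulam theorem, applied to the composition of this map with $\Phi$, gives $B$.

Take $b=B$, $b'=-B$, and $c=c'=\operatorname{sgn}B$ entrywise. Then $G$ is $(m/r)$-blind, and Lemma 3 applies. For the circuit, let $\Phi$ collect the $W_b$-dependent parts of the $2K$ operands and of the output. ■

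In an encrypted implementation, Theorem 1 counts scalar products between encrypted values, so a packed multiplication with $s$ slots counts as $s$. It applies to every design whose guarantee treats quantization and encryption noise as arbitrary bounded perturbations, since the zero perturbation is then admissible. It does not cover designs that exploit rounding or modular wrap-around.

*Remark 2.* Continuity cannot be dropped. Let $\tilde a=\max\{|a|,\epsilon\}\operatorname{sgn}a$, start with the nominal outputs, and apply
$$u(t)=-2u(t-1)-4z(t-1)+\tilde a(t-1)\Big[\varphi\Big(\frac{2z(t-1)+u(t-1)}{\tilde a(t-2)}\Big)+\kappa q(t-2)\Big].$$
By induction $z(t+2)=\tilde a(t)\xi(t)$, so $E\le\epsilon$. This ARXC has order two, and its number of operations does not depend on $\epsilon$. By Theorem 1, no cheap polynomial approximation of its division and sign function can preserve that accuracy. □

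*Remark 3.* It is also essential that $G$ is evaluated afresh from $W$. Re-encrypting $\xi$ removes the dependence of the cost on $\epsilon$. For linear $\varphi$, so does storing the values $q(t)$, or having the sensor compute them through a joint lifting of $y$ as in Jung et al. (2026). □

## 4. Single-Input Single-Output Case

The construction above uses separate channels for the data and for the cancellation, and its controller has a special form. This section shows that neither feature is needed for a logarithmic bound.

Let the plant be $z(t+1)=u(t)$ with $y(t)=w(t)\in[-1,1]$, so that $E=\sup|u-\bar u|$. Consider the controller
$$\xi(t+1)=F(\xi(t),\zeta(t),y(t)),\quad \zeta(t+1)=H(\xi(t),\zeta(t),y(t)),\quad u(t)=\zeta(t),$$
started at zero. Put $X=[-1,2]\times[-5,5]$ and
$$F_0=\frac{\xi+y^2}2,\qquad H_0=(2+\xi)P(y),\qquad P(y)=8y^4-8y^2+1.$$

**Theorem 2.** Let $F$ and $H$ be $C^1$ on $X\times[-1,1]$. Suppose that their values and first partial derivatives are within $0.01$ of those of $F_0$ and $H_0$. Then the controller is its own observer form on $X$, and the observer-form ARXC has $E\le5\cdot0.53^N$. Every ARXC of width $m$, of any order, has $E>0.48^m/200$. In particular, $K^*(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$ whenever $F$ and $H$ are polynomials. □

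*Proof:* Since $|P|\le1$ on $[-1,1]$, the set $X$ is invariant. In the norm $\max\{|\xi|,|\zeta|/2\}$, the update contracts by the factor $0.53$ and $X$ has radius $2.5$. This gives the upper bound.

For the lower bound, put $\epsilon=0.48^m/200$ and suppose that $E\le\epsilon$. Let $L_y$ be the columns of $L$ acting on $y$. Choose an extreme point $(v(N+1),\dots,v(2N))$ of $[-\frac1{20},\frac1{20}]^N\cap\ker L_y$. As in Lemma 2, at most $m$ of its entries differ from $\pm\frac1{20}$. Set $v(N)=\frac1{20}$.

We build two runs. Both have zero input for $t<N$. For $N\le t\le2N$, they have
$$y'(t)=\theta(t)\operatorname{sgn}v(t),\qquad y(t)=y'(t)+v(t),$$
with $\theta(t)\in[0.5,0.95]$ to be chosen. Let $(\xi,\zeta)$ and $(\xi',\zeta')$ be their nominal states, and let $u$ and $u'$ be their ARXC outputs. Put $\delta=\xi-\xi'$ and $\Delta=\delta+|v|$. Let $k(t)\le m$ count the times in $[N,t]$ at which $|v|<\frac1{20}$. We show by induction that, for $N\le t\le2N$,
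$$u(t)=u'(t),\qquad\delta(t)\ge0,\qquad\Delta(t)\ge0.48^{k(t)}/20. \tag{9}$$

This holds at $t=N$. If it holds at $t$, then
$$|\zeta(t)-\zeta'(t)|\le2\epsilon\le\Delta(t)/5.$$
Consider the segment joining the two arguments of $F$ and $H$. On it, $F_\xi$ and $F_y\operatorname{sgn}v(t)$ are at least $0.49$, while $|F_\zeta|$ and $|H_\zeta|$ are at most $0.01$. For every $\theta(t)$, the mean value theorem gives
$$\delta(t+1)\ge0.49\Delta(t)-0.002\Delta(t)\ge0.48\Delta(t).$$
Since also $\Delta(t+1)\ge|v(t+1)|$ when $t<2N$, the two inequalities in (9) carry over to $t+1$.

The polynomial $P$ is even. On $[0.95,1]$ we have $P\ge0.29$ and $P'\ge12$. On $[0.5,0.55]$ we have $P\le-0.5$ and $P'\le-3$. Since $2+\xi\ge1$, both $H_\xi$ and $H_y\operatorname{sgn}v(t)$ are at least $1/4$ on the segment when $\theta(t)=0.95$. Both are at most $-1/4$ when $\theta(t)=0.5$. Therefore
$$\zeta(t+1)-\zeta'(t+1)\ \begin{cases}\ge0.248\,\Delta(t)>2\epsilon,&\theta(t)=0.95,\\ \le-0.248\,\Delta(t)<-2\epsilon,&\theta(t)=0.5.\end{cases}$$
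It follows that $u(t+1)-u'(t+1)$, a continuous function of $\theta(t)$, takes both signs. For $t<2N$, choose $\theta(t)$ to make it zero. This completes the induction.

At $t=2N$, the two windows agree in their $u$-entries, and their $y$-entries differ by a fixed vector of $\ker L_y$. By (1), $u(2N+1)-u'(2N+1)$ does not depend on $\theta(2N)$. But it takes both signs, a contradiction.

Finally, for polynomial $F$ and $H$ the observer-form ARXC uses $O(N)$ multiplications, and the lower bound applies with $m=2K$. ■

## 5. Numerical Results

Table 1 evaluates Corollary 1 and (5) for $r=1$. The entries are proved bounds, and no simulation is involved. Run recursively, the quadratic controller uses two multiplications per step and the cubic controller uses four.

*Table 1. Multiplications per step for accuracy $\epsilon$.*

| $\epsilon$ | Quadratic ($\lambda=0.9$): necessary | Quadratic: sufficient | Cubic: necessary | Cubic: sufficient |
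|---|---|---|---|---|
| $10^{-1}$ | 22 | 23 | 128 | 2,375 |
| $10^{-2}$ | 44 | 45 | 12,856 | 239,975 |
| $10^{-3}$ | 66 | 67 | 1,285,713 | 23,999,975 |

The cubic controller satisfies (H1)–(H3), so it has ARX implementations of every accuracy. Yet each polynomial implementation with error $10^{-3}$ needs more than a million multiplications per step.

## 6. Conclusion

Among continuous ARX functions evaluated afresh in real arithmetic, the observer-form construction of Hong et al. (2025) has essentially optimal worst-case cost. It is within one multiplication of the optimum for a quadratic controller. It is within a constant factor for a cubic controller, and for the polynomial members of an open set of single-input single-output controllers. A general improvement must therefore assume more than a stable observer form, or change the architecture, for example by storing intermediate results, lifting the measurements jointly, or using discontinuous operations. Lower bounds for those architectures are not addressed here.
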